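\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Hnull}{\mathcal{H}_0}
\newcommand{\Halt}{\mathcal{H}_1}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Finite Constellations versus Gaussian Signalling for Covert
Communications under Bounded Noise Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how many signal levels a transmitter needs in
order to hide in a warden's noise uncertainty. We consider $n$ uses of real
additive white Gaussian noise channels, with an unlimited secret key and
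vanishing average decoding error. The warden's noise variance is constant
over the block and has a continuous, positive, nonincreasing density on an
interval $[v_-,v_+]$, as in the uniform and log-uniform models. For
arbitrary codes whose codewords take at most $m\ge2$ values, we find the
first-order covert throughput when the warden's detection error must be at
least $1-\epsilon$. For fixed $m$ it is an explicit constant times
$n^{1-1/(2m)}$. For $m\to\infty$ it is that of a Gaussian channel with power
$\min\{v_\epsilon-v_-,\,v_\epsilon\sech(\ln n/(2m))\}$, where $v_\epsilon$
is the $\epsilon$-quantile of the noise variance. A positive rate thus
requires order $\ln n$ levels, and we obtain the sharp constant at which the
rate of Gaussian signalling is reached. We also show that the two
Kullback--Leibler covertness constraints give different orders of
throughput in this model. A bound on $\D(p_0\|p_1)$ allows order
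$n^{1-1/(2m)}$ for fixed $m$, and every $o(n)$ for unrestricted signalling.
A bound on $\D(p_1\|p_0)$ allows only order $n^{2/3}$, and binary signalling
attains the optimal constant.
\end{abstract}

\section{Introduction}

In covert communications, a transmitter (Alice) sends a message to a
receiver (Bob) while a warden (Willie) tests whether she is transmitting at
all. Over additive white Gaussian noise (AWGN) channels with known noise
power, only order $\sqrt n$ nats can be hidden in $n$ channel uses
\cite{bash,wwz,bloch}. A standard way to obtain a positive rate is to
exploit Willie's uncertainty about his noise power, which may be natural
\cite{tandra,lee,he,hayashi} or caused by a jammer \cite{sobers}. The
argument relies on Gaussian signalling, since a Gaussian signal added to
Gaussian noise looks like slightly stronger noise. A practical transmitter,
however, emits finitely many levels, and Willie is free to examine the shape
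of what he receives as well as its power.

Yan, Cong, Hanly and Zhou \cite{yan} asked whether Gaussian signalling is
the right choice for covert communications. Let $p_0$ and $p_1$ be the laws
of Willie's observation without and with a transmission. For known noise
power and a single channel use, they showed that Gaussian signalling
maximizes mutual information under a bound on the Kullback--Leibler (KL)
divergence $\D(p_1\|p_0)$, but not under a bound on $\D(p_0\|p_1)$. They
also asked how much is lost when either KL constraint replaces the
constraint on Willie's actual detection error. With known noise power and
long blocks, these choices do not change the square root law, and binary
signalling already attains the best first-order constant (see, e.g.,
\cite{wangbloch}). We take up the same questions under noise uncertainty,
where both the signalling and the constraint turn out to change the order of
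the throughput.

The closest earlier work is that of Bai \emph{et al.} \cite{bai}. For a
warden with unknown noise level, they relate the admissible power of a
constellation to the number of Gaussian moments that it matches, and design
ring constellations accordingly. The use of moment matching for covertness
is therefore not new here. To our knowledge, the optimum over all codes with
a given number of levels has not been determined, nor has the growth of that
number needed for a positive rate. Our proofs also draw on the approximation
of a Gaussian law by finite Gaussian mixtures. Wu and Verd\'u \cite{wv} used
Gauss quadrature for this purpose, and Ma, Wu and Yang \cite{mwy} found the
error exponent up to constant factors.

We consider real AWGN channels, an unlimited secret key and vanishing
average decoding error. Willie's noise variance has a continuous, positive,
nonincreasing density on a compact interval. Each codeword takes at most $m$
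values, and no other structure is imposed on the code or on the detector.
Our main results are as follows.
\begin{itemize}
\item Under the detection error constraint, we prove that the throughput for
fixed $m\ge2$ is of order $n^{1-1/(2m)}$, and we find its exact constant.
The converse holds even if the levels are secret and differ between
codewords.
\item Under the same constraint, we give the first-order throughput in
closed form for every sequence $m\to\infty$. This yields the sharp number of
levels, an explicit multiple of $\ln n$, at which finite constellations
attain the rate of Gaussian signalling.
\item Under $\D(p_0\|p_1)\le\delta$, we find the first-order throughput when
$m$ is fixed or grows as $o(\ln n)$. With order $\ln n$ levels or more,
every sublinear throughput is achievable and no linear one is.
\item Under $\D(p_1\|p_0)\le\delta$, we prove that the throughput is an
explicit constant times $n^{2/3}$, the same for binary and for unrestricted
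signalling. This constraint therefore loses a power of $n$ relative to the
other two.
\end{itemize}

Section~\ref{sec:model} gives the system model. Sections~\ref{sec:tv},
\ref{sec:01} and \ref{sec:10} treat the three constraints in turn.
Section~\ref{sec:comp} compares them, and Section~\ref{sec:conc} concludes.

\emph{Notation:} We write $\phi_v$ for the law $\mathcal N(0,v)$ and for its
density, $Q$ for the standard normal tail, and $*$ for convolution. The
variables $G,N_1,N_2,\dots$ are independent standard normal variables. The
Hermite polynomials are defined by
$e^{ty-wt^2/2}=\sum_kH_k(y;w)t^k/k!$, and $\He_k(y)=H_k(y;1)$. Positive
constants $c,C$ may change from line to line. The symbols $o_{\rm p}$ and
$O_{\rm p}$ denote orders in probability.

\section{System Model}\label{sec:model}

\subsection{Channel Model}

Alice has a message uniform on $\{1,\dots,M\}$ and shares with Bob a secret
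key of unlimited length. From these, and possibly from private randomness,
she forms a codeword $x\in\mathbb R^n$. Its power is $P_x=\|x\|^2/n$, and
$\mu_x$ is the empirical law of its entries. The code is \emph{$m$-level} if
every $\mu_x$ has at most $m$ atoms. We allow $m=m_n\ge2$ to depend on $n$,
so that $m=n$ is unrestricted signalling. There is no power constraint.

Bob observes $x$ in AWGN of variance $\sigma_b^2$. A sequence of codes is
\emph{reliable} if his error probability, averaged over all randomness,
tends to zero.

Willie's noise variance $V$ is drawn once per block, independently of
everything else, and is known to no party. Throughout, its density $f$ is
continuous, positive and nonincreasing on $[v_-,v_+]$ and is zero elsewhere,
where $0<v_-<v_+<\infty$. This includes the uniform law and the log-uniform
model of \cite{he}. Let $F$ be the distribution function of $V$, and let
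$v_\epsilon=F^{-1}(\epsilon)$.

\subsection{Binary Hypothesis Testing at Willie}

Willie knows $f$ and the coding scheme, but not the key. From
$y_1,\dots,y_n$ he decides between
\[
\Hnull:\ y_i=\sqrt V N_i,\qquad \Halt:\ y_i=x_i+\sqrt V N_i .
\]
Let $p_0$ and $p_1$ be the resulting densities on $\mathbb R^n$. The least
sum of his false alarm and miss probabilities is
$\xi^*=\int\min\{p_0,p_1\}$, and $1-\xi^*$ is the total variation distance.
As in \cite{yan}, we consider three covertness constraints,
\[
\xi^*\ge1-\epsilon,\qquad \D(p_0\|p_1)\le\delta,\qquad
\D(p_1\|p_0)\le\delta,
\]
with $\epsilon\in(0,1)$ and $\delta>0$ fixed. We write $\hat u=\|y\|^2/n$
for his received power.

\subsection{Covert Throughput}

Let $R(P)=\frac12\ln(1+P/\sigma_b^2)$. We say that \emph{the $m$-level
covert throughput is $nR(P_n^*)$} if both of the following hold.
\begin{itemize}
\item For every $\eta>0$, some reliable sequence of $m$-level codes
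satisfies the constraint and $\ln M\ge(1-\eta)nR(P_n^*)$ for all large $n$.
\item Every reliable sequence of $m$-level codes that satisfies the
constraint has $\limsup \ln M/(nR(P_n^*))\le1$.
\end{itemize}
All our arguments apply equally along subsequences of blocklengths.

We first reduce Bob's side of the problem to a statement about power. Let
$\mu$ be the law of $\sqrt P\tilde X$, where $\tilde X$ has finite support,
and let $u=v+P$. Since $\E H_k(x+\sqrt vG;u)=H_k(x;P)$, we have, in
$L^2(\phi_u)$,
\begin{equation}\label{eq:herm}
\frac{(\mu*\phi_v)(y)}{\phi_u(y)}
=\sum_{k\ge0}\Big(\frac Pu\Big)^{k/2}\frac{\E\He_k(\tilde X)}{k!}\,
\He_k\Big(\frac y{\sqrt u}\Big).
\end{equation}
We will also use the bound \cite{indritz}
\begin{equation}\label{eq:cramer}
|\He_k(z)|\le\sqrt{k!}\,e^{z^2/4}.
\end{equation}

\begin{lemma}\label{lem:bob}
Let $P=P_n$ be bounded with $nP\to\infty$, and let $\eta\in(0,1)$.

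(i) If a reliable sequence of codes has $\ln M\ge(1+\eta)nR(P)$, then
$\Pr(P_x\le P)\to0$.

(ii) Let $\tilde X=\tilde X_n$ be symmetric and finitely supported, with
$\E e^{\tilde X^2/4}\le3$. Suppose either that $P\to0$ and $\E\tilde X^2=1$,
or that every moment of $\tilde X$ tends to that of $G$. Then a secret
codebook with i.i.d.\ entries distributed as $\sqrt P\tilde X$ is reliable
when $\ln M\le(1-\eta)nR(P)$.
\end{lemma}
\begin{IEEEproof}
Write Bob's observation as $z=x+\sigma_bN'$, with $N'$ standard normal in
$\mathbb R^n$, and set
\[
\imath(x,z)=\sum_i\ln\frac{\phi_{\sigma_b^2}(z_i-x_i)}{\phi_{\sigma_b^2+P}(z_i)}
=nR(P)+\frac{\|x\|^2+2\sigma_b\langle x,N'\rangle-P\|N'\|^2}{2(\sigma_b^2+P)}.
\]

(i) Let $\gamma=(1+\eta/2)nR(P)$. On $\{P_x\le P\}$ we have
$\imath\le nR(P)+O_{\rm p}(\sqrt{nP})$, so
$\Pr(P_x\le P,\ \imath>\gamma)\to0$. For each key the decoding regions are
disjoint, so a change of measure gives
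$\Pr(\text{correct},\ \imath\le\gamma)\le e^\gamma/M\to0$. Reliability now
gives the claim.

(ii) Bob looks for a unique codeword with
$\imath>\gamma=(1-\eta/2)nR(P)$. The true codeword has
$\|x\|^2=nP(1+o_{\rm p}(1))$, so it passes with probability tending to one.
For an independent codeword $\bar x$ we have
$\E e^{\imath(\bar x,z)}=(1+\chi^2)^n$, where, by \eqref{eq:herm},
\[
\chi^2=\chi^2(\mu*\phi_{\sigma_b^2}\|\phi_{\sigma_b^2+P})
=\sum_{k\ge2}\Big(\frac P{\sigma_b^2+P}\Big)^k\frac{(\E\He_k(\tilde X))^2}{k!}.
\]
By \eqref{eq:cramer} and dominated convergence, $\chi^2=o(P)$ in both cases.
Hence some wrong codeword passes with probability at most
$Me^{-\gamma+n\chi^2}\to0$.
\end{IEEEproof}

With the codebook in (ii), Willie sees i.i.d.\ signalling. Since $R$ is
concave, (i) shows that a converse for $nR(P_n^*)$ follows once we prove,
for each small $\eta>0$, that the covertness constraint eventually fails
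whenever
\begin{equation}\label{eq:loud}
\Pr\big(P_x>(1+\eta)P_n^*\big)\to1 .
\end{equation}

\section{With $\xi^*\ge1-\epsilon$ as the Covertness Constraint}\label{sec:tv}

In this section we prove our main theorem. Define
\[
\theta_n=\frac{\ln n}{2m},\qquad
d_\kappa(v)=\binom{2m}{m}^{-1/2}\Big(\frac\kappa v\Big)^m .
\]

\begin{theorem}\label{thm:tv}
In the model of Section~\ref{sec:model}, under $\xi^*\ge1-\epsilon$, the
$m$-level covert throughput is $nR(P_n^*)$, where $P_n^*$ is as follows.

(a) If $m\ge2$ is fixed, then $P_n^*=\kappa_mn^{-1/(2m)}$, where $\kappa_m$
is the unique positive solution $\kappa$ of
\[
2\,\E\,Q\big(d_\kappa(V)/2\big)=1-\epsilon .
\]
The throughput is thus asymptotic to $\kappa_mn^{1-1/(2m)}/(2\sigma_b^2)$.

(b) If $m\to\infty$, at any speed, then
\[
P_n^*=\min\{v_\epsilon-v_-,\ v_\epsilon\sech\theta_n\}.
\]
\end{theorem}

The first term in (b) is the limit set by power detection. For the
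log-uniform law it is the threshold found in \cite{he} for Gaussian
signalling against a radiometer. The second term is the cost of having only
$m$ levels.

The proof has four steps. Section~\ref{sec:approx} determines how nearly
Gaussian an $m$-level signal plus noise can be. Section~\ref{sec:alice}
analyses Alice's signalling, Section~\ref{sec:willie} constructs Willie's
detectors, and Section~\ref{sec:finish} combines the two.

\subsection{Imitating Gaussian Signalling with $m$ Levels}\label{sec:approx}

The converse needs a distance that Willie can estimate from his samples. For
laws on $\mathbb R$, let
\[
\Delta(p,p')=\sup_{I\ \text{a half-line}}\big|\sqrt{p(I)}-\sqrt{p'(I)}\big| .
\]
The next proposition is a form of the approximation bounds of \cite{wv,mwy}
with matching exponents, and with the lower bound stated for $\Delta$. The
reweighted quadrature and the squared polynomial in its proof are standard
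in the study of Gaussian kernel quadrature; see \cite{kog}.

\begin{proposition}\label{prop:approx}
Let $v,P>0$, $s=\sqrt{1+2P/v}$ and $q=(s-1)/(s+1)$, so that
$\ln(1/q)=\arccosh(1+v/P)$.

(i) There is an absolute constant $c>0$ such that every law $\mu$ with at
most $m$ atoms satisfies
\[
\Delta(\mu*\phi_v,\phi_{v+P})\ge c\,s^{-1/2}m^{-2}q^m .
\]

(ii) If $300\sqrt s\,mq^{2m}\le1$, there is a symmetric law $\mu$ with $m$
atoms such that
\[
\chi^2(\mu*\phi_v\|\phi_{v+P})\le300\sqrt s\,m\,q^{2m}.
\]
For $X\sim\mu$, the variable $\tilde X=X/\sqrt P$ has
$\E e^{\tilde X^2/4}\le3$. Its moments tend to those of $G$ when
$m\to\infty$ with $s$ bounded.
\end{proposition}

We use the following classical facts \cite{szego}. The Hermite functions
$\psi_k(a)=\pi^{-1/4}(k!)^{-1/2}\He_k(\sqrt2a)e^{-a^2/2}$ form an
orthonormal basis of $L^2(\mathbb R)$. They satisfy
$|\psi_k|\le\pi^{-1/4}$ by \eqref{eq:cramer}, and
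$|\int\psi_k|=\sqrt{2\pi}|\psi_k(0)|$. For $0<r<1$, Mehler's formula is
\begin{equation}\label{eq:mehler}
\sum_kr^k\psi_k(a)\psi_k(b)=\frac1{\sqrt{\pi(1-r^2)}}
\exp\Big(-\frac{(1+r^2)(a^2+b^2)-4rab}{2(1-r^2)}\Big).
\end{equation}
The $m$-point Gauss quadrature of $\phi_1$ is a symmetric law with weights
$\lambda_j$ on the zeros $a_j$ of $\He_m$, and $a_j^2\le4m$. It matches the
moments of $G$ up to order $2m-1$, and each of its even moments is at most
that of $G$. Applying it to $\He_{2m}-\He_m^2$ gives
\begin{equation}\label{eq:quad}
\sum_j\lambda_j\He_{2m}(a_j)=-m! .
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:approx}]
By scaling, take $v=1$. Rescale the input $X$ and the output $Y=X+G$ as
$A=X/\tau$ and $B=\tau Y/\sqrt{2P}$, where $\tau^2=Ps/(1+P)$. If
$X\sim\phi_P$, then $A\sim\phi_\nu$ with $\nu=(s^2+1)/(2s)\ge1$, and
$B\sim\phi_{s/2}$. Their joint density is
\[
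\frac1{\sqrt2\,\pi}\exp\Big(-\frac s2a^2+\sqrt{s^2-1}\,ab-\nu b^2\Big).
\]
Divided by $\sqrt{\phi_{s/2}(b)}$, this equals $c_0$ times
\eqref{eq:mehler} at $r=\sqrt q$, where
$c_0=\pi^{-1/4}s^{1/4}(s+1)^{-1/2}$. Hence the orthonormal basis
$e_k=\psi_k/\sqrt{\phi_{s/2}}$ of $L^2(\phi_{s/2})$ satisfies
\begin{equation}\label{eq:svd}
\E[e_k(B)\mid A=a]=c_0\,q^{k/2}\,\psi_k(a)/\phi_\nu(a).
\end{equation}
Taking $r=q$ and $a=b$ in \eqref{eq:mehler} also gives
\begin{equation}\label{eq:diag}
\sum_kq^ke_k(b)^2=(s+1)/2\le s\qquad\text{for every }b.
\end{equation}
Below, input laws refer to $A$ and output laws to $B$.

(i) Let $p$ be the output density of $\mu$. Choose a nonzero real polynomial
$\varpi$ of degree at most $m$ that vanishes on the atoms of $\mu$, scaled
so that $g(a)=\varpi(a)^2e^{-a^2/2}$ has integral one. Then
$g=\sum_{k\le2m}g_k\psi_k$, and $|g_k|\le\pi^{-1/4}$ because $g\ge0$. By
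\eqref{eq:svd},
\[
\sum_{k\le2m}g_kq^{-k/2}\int e_k\,(\phi_{s/2}-p)
=c_0\Big(\int g-\int\frac g{\phi_\nu}\,d\mu\Big)=c_0 .
\]
So there is a $k\le2m$ with
\begin{equation}\label{eq:onek}
\Big|\int e_k\,(\phi_{s/2}-p)\Big|\ge c\,s^{-1/4}q^{k/2}/m .
\end{equation}

We now bound the same integral in terms of $\Delta=\Delta(p,\phi_{s/2})$.
Let $I_b=(b,\infty)$ for $b>0$ and $I_b=(-\infty,b)$ for $b<0$. Since
$\phi_{s/2}(I_b)\le e^{-b^2/s}$, we have
$|p(I_b)-\phi_{s/2}(I_b)|\le2\Delta e^{-b^2/(2s)}+\Delta^2$. Integration by
parts on each half of the line gives
\[
\Big|\int e_k\,(\phi_{s/2}-p)\Big|
\le2\Delta(\pi s)^{1/4}\int|\psi_k'+b\psi_k/s|\,db+\Delta^2\int|e_k'| .
\]
Both $\psi_k'$ and $b\psi_k$ are combinations of $\psi_{k-1}$ and
$\psi_{k+1}$ with coefficients at most $\sqrt{k+1}$ in absolute value. By
Cauchy--Schwarz with weight $1+b^2$, $\|\psi_j\|_1\le\sqrt{\pi(j+3/2)}$. The
first integral is therefore at most $Cm$. The function $e_k$ is a polynomial
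of degree $k$ times a decaying Gaussian, so it has at most $k+1$ critical
points. By \eqref{eq:diag}, $\int|e_k'|\le2(k+1)\sqrt s\,q^{-k/2}$.

Put $\zeta=s^{1/4}q^{-k/2}\Delta$. Comparison with \eqref{eq:onek} gives
$\zeta+\zeta^2\ge cs^{-1/4}m^{-2}$, and hence $\zeta\ge cs^{-1/4}m^{-2}$.
Since $q^{k/2}\ge q^m$, this proves (i).

(ii) Let $\mu^\circ$ put mass $\lambda_j\phi_\nu(a_j)/\phi_1(a_j)$ at $a_j$,
and let $p^\circ$ be its output density. By \eqref{eq:svd} and Parseval's
identity,
\[
\mathcal E^2:=\int\frac{(p^\circ-\phi_{s/2})^2}{\phi_{s/2}}
=c_0^2\sum_kq^k\Big(\sum_j\lambda_j\frac{\psi_k(a_j)}{\phi_1(a_j)}-\int\psi_k\Big)^2 .
\]
The terms with $k<2m$ vanish, because $\psi_k/\phi_1$ is a polynomial of
degree $k$. The bounds on the nodes and on the even moments give
\[
\sum_j\lambda_je^{a_j^2/2}\le e^2\,\E e^{(1-1/m)G^2/2}=e^2\sqrt m .
\]
Each remaining bracket is thus at most $\pi^{-1/4}\sqrt{2\pi m}\,(e^2+1)$ in
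absolute value. Summing the geometric series gives
$\mathcal E^2\le75\sqrt s\,mq^{2m}\le1/4$. The total mass $Z$ of $\mu^\circ$
satisfies $|Z-1|\le\mathcal E\le1/2$. Hence $\mu=\mu^\circ/Z$ has
$\chi^2\le\mathcal E^2/Z^2\le4\mathcal E^2$, as claimed.

Finally, $\tilde X=A/\sqrt\nu$, and
$\phi_\nu/\phi_1=\nu^{-1/2}e^{(1-1/\nu)a^2/2}$ is a power series in $a^2$
with nonnegative coefficients. Therefore
$\int e^{a^2/(4\nu)}d\mu^\circ\le\int e^{a^2/(4\nu)}\phi_\nu=\sqrt2$, which
gives $\E e^{\tilde X^2/4}\le3$. Likewise,
$\int a^{2k}d\mu^\circ\le\int a^{2k}\phi_\nu$. A lower bound is the
$\phi_1$-integral of the series for $a^{2k}\phi_\nu/\phi_1$ truncated at
degree $2m-1$. The gap between these bounds tends to zero as $m\to\infty$,
uniformly for bounded $\nu$. In particular $Z\to1$, and the moments
converge.
\end{IEEEproof}

\subsection{Alice's Signalling}\label{sec:alice}

For fixed $m$ and $\kappa$, define
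\[
\Lambda_0=d_\kappa(V)G-\tfrac12d_\kappa(V)^2,\qquad
\Lambda_1=d_\kappa(V)G+\tfrac12d_\kappa(V)^2 .
\]

\begin{lemma}\label{lem:achfixed}
Fix $m\ge2$ and $\kappa>0$, and let $P=\kappa n^{-1/(2m)}$. Let Alice signal
i.i.d.\ from the Gauss quadrature scaled by $\sqrt P$. Give Willie the extra
observation $U$, equal to $V$ under $\Hnull$ and to $V+P$ under $\Halt$.
Then, under $\Hnull$, the likelihood ratio $L_n$ of $(U,y)$ converges in law
to $e^{\Lambda_0}$.
\end{lemma}
\begin{IEEEproof}
Condition on $U=u\in(v_-,v_+)$. For large $n$,
\[
L_n=\frac{f(u-P)}{f(u)}\prod_i\Big(1+\frac{g_n(N_i)}{\sqrt n}\Big),
\]
where $1+g_n/\sqrt n$ is the ratio \eqref{eq:herm} as a function of
$y/\sqrt u$. The prefactor tends to one. In \eqref{eq:herm}, the terms with
$1\le k<2m$ vanish, and those with $k>2m$ have total squared norm
$O(P^{2m+1})=o(1/n)$. By \eqref{eq:quad},
$g_n\to-d_\kappa(u)\He_{2m}/\sqrt{(2m)!}$ in $L^2(\phi_1)$, and
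$\E g_n(G)=0$. It follows that $\max_i|g_n(N_i)|=o_{\rm p}(\sqrt n)$, that
$n^{-1}\sum_ig_n(N_i)^2\to d_\kappa(u)^2$ in probability, and that
$n^{-1/2}\sum_ig_n(N_i)\to d_\kappa(u)G$ in law. Expanding $\ln L_n$ to
second order completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:achgrow}
Let $m\to\infty$ and $\eta>0$. Let $P=P_n$ be bounded with $nP\to\infty$,
and let $w=w_n\in[v_-,v_+]$ satisfy $1+w/P\ge\cosh(\theta_n+\eta)$. Then
there is an $m$-level i.i.d.\ signalling that meets the conditions of
Lemma~\ref{lem:bob}(ii) and has
\[
\xi^*\ge1-F(w+P)-o(1).
\]
\end{lemma}
\begin{IEEEproof}
Apply Proposition~\ref{prop:approx}(ii) with $v=w$. Here $s$ is bounded and
$q^{2m}\le e^{-2m\eta}/n$, so $n\chi^2\to0$. By $\D\le\chi^2$ and Pinsker's
inequality, $(\mu*\phi_v)^{\otimes n}$ and $\phi_{v+P}^{\otimes n}$ are
$o(1)$ apart in total variation at $v=w$. Adding noise shows that this holds
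uniformly for $v\ge w$. Since $f(v)\ge f(v+P)$ for $v\ge v_-$,
\[
p_1\ge\int_w^\infty f(v+P)(\mu*\phi_v)^{\otimes n}dv,\qquad
p_0\ge\int_w^\infty f(v+P)\phi_{v+P}^{\otimes n}\,dv .
\]
The two right-hand sides have mass $1-F(w+P)$ and are $o(1)$ apart in $L^1$.
\end{IEEEproof}

\subsection{Willie's Detectors}\label{sec:willie}

Willie begins with a normality test in the spirit of \cite{berk}. Let
$\hat p$ be the empirical law of his samples, and put
\[
r_n=(1+\sqrt{2\ln n})/\sqrt n,\qquad T_n=2\sqrt{v_+\ln n}.
\]
Fix $t\in(v_-,v_+]$. We say that $y$ \emph{passes the $t$-screen} if
$\max_i|y_i|\le T_n$ and $\Delta(\hat p,\phi_u)\le r_n$ for some
$u\in[v_-,t]$. We call a pair $(x,v)$ \emph{$t$-admissible} if
$\max_i|x_i|\le2T_n$ and
\begin{equation}\label{eq:adm}
\Delta(\mu_x*\phi_v,\phi_u)\le2r_n\quad\text{for some }u\in[v_-,t].
\end{equation}

\begin{lemma}\label{lem:screen}
The following hold uniformly in $x$ and in $v\in[v_-,v_+]$, given $V=v$.

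(i) If $x=0$ and $v\le t$, the $t$-screen is passed with probability
$1-o(1)$. If $(x,v)$ is not $t$-admissible, it is passed with probability
$o(1)$.

(ii) If $(x,v)$ is $t$-admissible, with $u$ as in \eqref{eq:adm}, then for
$1\le k\le\ln n$,
\[
\Big|\int y^k\,d(\mu_x*\phi_v-\phi_u)\Big|\le(C\ln n)^{(k+1)/2}n^{-1/2}.
\]
In particular, $|v+P_x-u|\le C(\ln n)^{3/2}n^{-1/2}$.
\end{lemma}
\begin{IEEEproof}
(i) The samples are independent, with average law $\bar p=\mu_x*\phi_v$. For
a sum $K$ of independent Bernoulli variables with mean $\lambda$, the
Chernoff bound and the inequality
$k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$ give
$\Pr(|\sqrt K-\sqrt\lambda|>z)\le2e^{-z^2}$. Apply this with
$z=\sqrt{2\ln n}$ to the sample counts in the left and right half-lines of
$\bar p$-mass $j/n$, for $0\le j\le n$. Any half-line lies between two of
these whose masses differ by $1/n$. Hence $\Delta(\hat p,\bar p)\le r_n$
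with probability $1-O(1/n)$. Also $\max_i\sqrt v|N_i|\le T_n$ with
probability $1-O(1/n)$. Both claims follow, the second by the triangle
inequality.

(ii) Write each moment as an integral of $\pm k|y|^{k-1}$ times a tail
probability. The tails of the two laws differ by at most $4r_n$, so the
range $|y|\le4T_n$ contributes at most $8r_n(4T_n)^k$. Outside this range
both tails are at most $e^{-y^2/(8v_+)}\le n^{-4}e^{-y^2/(16v_+)}$, which
contributes at most $n^{-4}(Ck)^{k/2}$.
\end{IEEEproof}

The screen loses logarithmic factors, which matter when $m$ is small. In
that case Willie also computes
\[
S=-\frac1{\sqrt{n(2m)!}}\sum_i\He_{2m}\big(y_i/\sqrt{\hat u}\big).
\]
We compare $S$ with $G_n=-(n(2m)!)^{-1/2}\sum_i\He_{2m}(N_i)$, which has
mean zero and variance one and does not depend on $x$ or $V$. The proof
below uses the singularity of the moment matrix of an $m$-atomic law, as in
\cite{lindsay}.

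\begin{lemma}\label{lem:S}
Let $2\le m\le(\ln n)^{1/3}$ and fix $\kappa>0$. Given $V=v$, suppose either
that $x=0$, or that $x$ is $m$-level, $(x,v)$ is $v_+$-admissible and
$P_x\ge\kappa n^{-1/(2m)}$. Then, uniformly in such $(x,v)$,
\[
\hat u=v+o_{\rm p}(1),\qquad S=G_n+D_{x,v}+o_{\rm p}(1),
\]
where $D_{x,v}$ is deterministic, $D_{0,v}=0$, and
\[
D_{x,v}\ge(1-o(1))\sqrt n\binom{2m}m^{-1/2}(P_x/v)^m .
\]
\end{lemma}
\begin{IEEEproof}
Write $\ell$ for any factor of the form $(\ln n)^{Cm}$. The bound on $m$
gives $\ell n^{-1/(4m)}\to0$. Put $u_0=v+P_x$ and
\[
h_k=\frac1n\sum_iH_k(x_i;P_x)=\int H_k(y;u_0)\,d(\mu_x*\phi_v).
\]
For $k\le2m$, the coefficients of $H_k(\cdot\,;u_0)$ are bounded by $\ell$.
Also, $\int H_k(y;u_0)\,d\phi_u$ is zero for odd $k$ and equals
$(k-1)!!\,(u-u_0)^{k/2}$ for even $k$. Lemma~\ref{lem:screen}(ii) therefore
gives
\begin{equation}\label{eq:hk}
|h_k|\le\ell n^{-1/2},\qquad1\le k\le2m .
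\end{equation}

\emph{Step 1: The signal forces $h_{2m}$ to be negative.} Let $x\ne0$, and
let $\varpi$ be a real monic polynomial of degree $m$ that vanishes at every
$x_i/\sqrt{P_x}$. Write $\varpi^2=\sum_{k\le2m}b_k\He_k$. Then $b_{2m}=1$
and $b_0=\E\varpi(G)^2\ge m!$. Gaussian hypercontractivity,
$\|\varpi\|_4\le3^{m/2}\|\varpi\|_2$ \cite{janson}, gives $|b_k|\le3^mb_0$.
Averaging $\varpi^2$ over the points $x_i/\sqrt{P_x}$ yields
\[
0=b_0+\sum_{k=1}^{2m-1}b_kh_kP_x^{-k/2}+h_{2m}P_x^{-m}.
\]
By \eqref{eq:hk} and the lower bound on $P_x$, the middle sum is at most
$b_0\ell n^{-1/(4m)}$ in absolute value. Hence
\begin{equation}\label{eq:h2m}
-h_{2m}\ge(1-o(1))\,m!\,P_x^m .
\end{equation}
Together with \eqref{eq:hk}, this also shows that $P_x\le\ell n^{-1/(2m)}$.
Both bounds are trivial for $x=0$.

\emph{Step 2: The fluctuations are those of the noise.} Let
$\hat H_k=n^{-1}\sum_iH_k(y_i;u_0)$, and use
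\[
H_k(y_i;u_0)=\sum_{j=0}^k\binom kjH_j(\sqrt vN_i;v)\,H_{k-j}(x_i;P_x).
\]
For $1\le l\le2m$, each monomial of $H_l(x_i;P_x)$ contains $x_i$ or $P_x$.
Since $|x_i|\le2T_n$, it follows that
$n^{-1}\sum_iH_l(x_i;P_x)^2\le\ell P_x$. The terms with $0<j<k$ thus
contribute to $\hat H_k$ a centred variable of variance at most
$\ell P_x/n$. So
\begin{equation}\label{eq:Hk}
\hat H_k=h_k+\frac{v^{k/2}}n\sum_i\He_k(N_i)
+O_{\rm p}\big(\ell n^{-1/2-1/(4m)}\big).
\end{equation}
The same variance bounds and \eqref{eq:hk} give
$\max_{1\le k\le2m}|\hat H_k|=O_{\rm p}(\ell n^{-1/2})$.

\emph{Step 3: Estimating the variance has a negligible effect.} We have
$\hat u-u_0=\hat H_2$, and so
\[
\frac1n\sum_iH_{2m}(y_i;\hat u)
=\sum_{j=0}^m\binom{2m}{2j}(2j-1)!!\,(-\hat H_2)^j\hat H_{2m-2j}
=\hat H_{2m}+O_{\rm p}(\ell/n),
\]
where $m\ge2$ is used for the term $j=m$. Moreover,
$(v/\hat u)^m=1+O_{\rm p}(\ell n^{-1/(2m)})$. Now use
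$\He_{2m}(y/\sqrt{\hat u})=\hat u^{-m}H_{2m}(y;\hat u)$ and \eqref{eq:Hk}.
This gives the claimed expansion with
$D_{x,v}=-\sqrt n\,h_{2m}/(v^m\sqrt{(2m)!})$, and \eqref{eq:h2m} gives the
lower bound.
\end{IEEEproof}

We can now state what Willie achieves against all $m$-level codewords at
once.

\begin{proposition}\label{prop:det}
(a) Fix $m\ge2$ and $\kappa>0$. There is a statistic
$\hat\Lambda\in(-\infty,\infty]$ that converges in law to $\Lambda_0$ under
$\Hnull$ and satisfies
\[
\hat\Lambda\ge d_\kappa(V)G_n+\tfrac12d_\kappa(V)^2-o_{\rm p}(1)
\]
under $\Halt$, uniformly over $m$-level $x$ with
$P_x\ge\kappa n^{-1/(2m)}$. The right-hand side converges in law to
$\Lambda_1$.

(b) Let $m\to\infty$, and fix $t\in(v_-,v_+]$ and $\eta>0$. There are sets
$\mathcal A_n\subset\mathbb R^n$ such that $p_0(\mathcal A_n)\ge F(t)-o(1)$,
while $\Pr(y\in\mathcal A_n\mid x)\to0$ uniformly over $m$-level $x$ with
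\begin{equation}\label{eq:big}
P_x\ge(1+\eta)\min\{t-v_-,\ t\sech\theta_n\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
(a) Set $\hat\Lambda=d_\kappa(\hat u)S-d_\kappa(\hat u)^2/2$ if $y$ passes
the $v_+$-screen, and $\hat\Lambda=\infty$ otherwise. The claims follow from
Lemma~\ref{lem:screen}(i), Lemma~\ref{lem:S} and the central limit theorem
for $G_n$.

(b) For those $n$ with $m>(\ln n)^{1/3}$, let $\mathcal A_n$ be the set of
$y$ that pass the $t$-screen. By Lemma~\ref{lem:screen}(i), it suffices to
show that, for large $n$, no $t$-admissible pair with $m$-level $x$
satisfies \eqref{eq:big}. Suppose one does, and put $P'=u-v$. Since
$P_x\ge cn^{-1/4}$, Lemma~\ref{lem:screen}(ii) gives $P'=(1+o(1))P_x>0$.
Clearly $P'\le t-v_-$. Proposition~\ref{prop:approx}(i), with power $P'$,
and \eqref{eq:adm} give $q^m\le Cm^2r_n$. That is,
\[
\arccosh(u/P')\ge\theta_n-C\,\frac{\ln m+\ln\ln n}m=\theta_n-o(1).
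\]
Since $\ln\cosh$ is $1$-Lipschitz and $u\le t$, we obtain
$P'\le(1+o(1))\,t\sech\theta_n$. The two bounds on $P'$ contradict
\eqref{eq:big}.

For those $n$ with $m\le(\ln n)^{1/3}$, let $\mathcal A_n$ also require
$S\le m$. By Lemma~\ref{lem:S}, this changes $p_0(\mathcal A_n)$ by $o(1)$.
A $t$-admissible pair that satisfies \eqref{eq:big} has $v\le t+o(1)$ and
$P_x\ge(1+\eta-o(1))\,2t\,n^{-1/(2m)}$. Since $\binom{2m}m\le4^m$,
Lemma~\ref{lem:S} gives $D_{x,v}\ge(1+\eta/2)^m$ for large $n$. Hence
$\Pr(S\le m)\to0$ for these pairs, and the screen rejects the others.
\end{IEEEproof}

\subsection{Optimal Transmit Power}\label{sec:finish}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tv}]
(a) The function $\kappa\mapsto2\E Q(d_\kappa(V)/2)$ decreases continuously
and strictly from $1$ to $0$, so $\kappa_m$ is well defined. For
$\kappa<\kappa_m$, use the signalling of Lemma~\ref{lem:achfixed}. The extra
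observation can only help Willie, so
\[
\xi^*\ge\E_{\Hnull}\min\{1,L_n\}\to\E\min\{1,e^{\Lambda_0}\}
=2\E Q(d_\kappa(V)/2)>1-\epsilon .
\]
Lemma~\ref{lem:bob}(ii) then gives achievability. Conversely, assume
\eqref{eq:loud} and apply Proposition~\ref{prop:det}(a) with
$\kappa=(1+\eta)\kappa_m$. The test that decides $\Halt$ when
$\hat\Lambda>0$ gives
\[
\limsup\xi^*\le\Pr(\Lambda_0>0)+\Pr(\Lambda_1\le0)
=2\E Q(d_\kappa(V)/2)<1-\epsilon .
\]

(b) Fix $t\in(v_-,v_\epsilon)$ and $\eta>0$. Apply Lemma~\ref{lem:achgrow}
with $P=\min\{t-v_-,\,t\sech(\theta_n+\eta)\}$ and $w=t-P$. Then
$\xi^*\ge1-F(t)-o(1)>1-\epsilon$ for large $n$. Also
$P/P_n^*\ge e^{-\eta}(t-v_-)/(v_\epsilon-v_-)$, which can be made
arbitrarily close to one. This proves achievability.

Conversely, assume \eqref{eq:loud}. For $t>v_\epsilon$ close enough to
$v_\epsilon$, the event in \eqref{eq:loud} implies \eqref{eq:big} with
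$\eta/2$ in place of $\eta$. Deciding $\Hnull$ on $\mathcal A_n$ gives
$\limsup\xi^*\le1-F(t)<1-\epsilon$.
\end{IEEEproof}

Every subsequence of $(m_n)$ has a further subsequence that is constant or
tends to infinity. We therefore have the following corollary.

\begin{corollary}\label{cor:threshold}
In the model of Section~\ref{sec:model}, under $\xi^*\ge1-\epsilon$, the
covert capacity with unrestricted signalling is $R(v_\epsilon-v_-)$. With
$m$-level codes, a rate bounded away from zero is achievable if and only if
$\liminf m/\ln n>0$. Every rate below $R(v_\epsilon-v_-)$ is achievable if
and only if
\[
\liminf_{n\to\infty}\frac m{\ln n}\ge
\frac1{2\arccosh\big(v_\epsilon/(v_\epsilon-v_-)\big)} .
\]
\end{corollary}

\section{With $\D(p_0\|p_1)\le\delta$ as the Covertness Constraint}\label{sec:01}

This constraint forbids any event that keeps a positive probability under
$\Hnull$ and has vanishing probability under $\Halt$. As the next theorem
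shows, it preserves the exponents of Theorem~\ref{thm:tv} but excludes a
positive rate.

\begin{theorem}\label{thm:01}
In the model of Section~\ref{sec:model}, impose $\D(p_0\|p_1)\le\delta$.

(a) If $m\ge2$ is fixed, or if $m\to\infty$ with $m=o(\ln n)$, the $m$-level
covert throughput is $nR(P_n^*)$ with
\[
P_n^*=\bigg(\frac{2\delta\binom{2m}m}{n\,\E V^{-2m}}\bigg)^{1/(2m)} .
\]

(b) If $\liminf m/\ln n>0$, which includes unrestricted signalling, then a
reliable sequence of covert $m$-level codes of sizes $M_n$ exists if and
only if $\ln M_n=o(n)$.
\end{theorem}
\begin{IEEEproof}
In the achievability parts, Alice replaces her codeword by zero with a
probability $\omega_n\to0$. The code remains reliable and $m$-level.
Willie's density under $\Halt$ becomes $p_1^{\omega_n}$, where
$p_1^\omega=(1-\omega)p_1+\omega p_0$.

\emph{Fixed $m$.} Write $P_n^*=\kappa^*n^{-1/(2m)}$, so that
$\frac12\E d_{\kappa^*}(V)^2=\delta$. Take $\kappa<\kappa^*$ in
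Lemma~\ref{lem:achfixed}. For fixed $\omega\in(0,1)$, the function
$L\mapsto-\ln((1-\omega)L+\omega)$ is continuous, bounded above, and at most
$-(1-\omega)\ln L$. By data processing and Lemma~\ref{lem:achfixed},
\[
\limsup_n\D(p_0\|p_1^\omega)\le-(1-\omega)\E\Lambda_0
\le\tfrac12\E d_\kappa(V)^2<\delta .
\]
The constraint therefore holds for large $n$ if $\omega_n\to0$ slowly
enough.

Conversely, assume \eqref{eq:loud} and take $\kappa=(1+\eta)\kappa^*$ in
Proposition~\ref{prop:det}(a). Let $[\cdot]_K$ denote clipping to $[-K,K]$.
We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\D(p\|p')\ge\E_ph-\ln\E_{p'}e^h\qquad(h\text{ bounded}).
\end{equation}
With $h=-[\hat\Lambda]_K$ it gives
$\liminf\D(p_0\|p_1)\ge-\E[\Lambda_0]_K-\ln\E e^{-[\Lambda_1]_K}$. Since
$\E e^{-\Lambda_1}=1$, the right-hand side tends to
$\frac12\E d_\kappa(V)^2>\delta$ as $K\to\infty$.

\emph{Growing $m$.} By convexity,
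$-\ln((1-\omega)L+\omega)\le(1-L)_+\ln(1/\omega)$, and so
$\D(p_0\|p_1^\omega)\le(1-\xi^*)\ln(1/\omega)$. Thus any signalling with
$\xi^*\to1$ meets the constraint for large $n$ once we take
$\omega_n=1-\xi^*+1/n$. Lemma~\ref{lem:achgrow} with $w=v_-$ provides such
signalling whenever $P\to0$, $nP\to\infty$ and
$P\le v_-\sech(\theta_n+\eta)$. In case (a) we have
$P_n^*\sim2v_-n^{-1/(2m)}\sim v_-\sech\theta_n\to0$, so letting
$\eta\downarrow0$ proves achievability. In case (b), $\theta_n$ is bounded,
so every $P\to0$ with $nP\to\infty$ is allowed.

For the converse, assume \eqref{eq:loud} in case (a). In case (b), assume
that $\ln M\ge cn$ along a subsequence, so that $\Pr(P_x>c')\to1$ there for
some $c'>0$, by Lemma~\ref{lem:bob}(i). In either case,
Proposition~\ref{prop:det}(b) applies with $t>v_-$ close enough to $v_-$. It
gives $p_0(\mathcal A_n)\ge F(t)-o(1)$ and $p_1(\mathcal A_n)\to0$. Since
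$F(t)>0$,
\[
\D(p_0\|p_1)\ge p_0(\mathcal A_n)\ln\frac1{p_1(\mathcal A_n)}-\ln2\to\infty ,
\]
and the constraint fails.
\end{IEEEproof}

\section{With $\D(p_1\|p_0)\le\delta$ as the Covertness Constraint}\label{sec:10}

This divergence is dominated by the rare event $V+P>v_+$. That event has
probability of order $P$, and on it Willie gathers order $nP^2$ nats of
evidence. The resulting limit on the power is reached before even a binary
signal becomes visibly non-Gaussian.

\begin{theorem}\label{thm:10}
In the model of Section~\ref{sec:model}, impose $\D(p_1\|p_0)\le\delta$. For
every sequence $m\ge2$, including unrestricted signalling, the $m$-level
covert throughput is $nR(P_n^*)$ with
\[
P_n^*=\Big(\frac{12\,\delta\,v_+^2}{f(v_+)\,n}\Big)^{1/3}.
\]
\end{theorem}
\begin{IEEEproof}
Let $P=\kappa n^{-1/3}$ and $J(\kappa)=f(v_+)\kappa^3/(12v_+^2)$. It
suffices to show that i.i.d.\ equiprobable symbols $\pm\sqrt P$ give
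$\limsup\D(p_1\|p_0)\le J(\kappa)$, and that any sequence of codes with
$\Pr(P_x\ge P)\to1$ has $\liminf\D(p_1\|p_0)\ge J(\kappa)$.

For the first claim, let $\mu$ be the binary law. Define $U=V+P$ when
$V\le v_+-P$, and otherwise draw $U$ uniformly from $[v_+-P^2,v_+]$. Let
$f_U$ be its density. Outside that short interval, $f_U/f\le1+o(1)$
uniformly. The interval itself has $f_U$-mass $O(P)$, and on it
$f_U/f=O(1/P)$. Hence $\D(f_U\|f)\to0$. By the chain rule, convexity and
data processing,
\[
\D(p_1\|p_0)\le\D(f_U\|f)+n\,\E\,\D(\mu*\phi_V\|\phi_U).
\]
Since $\mu*\phi_v$ has second moment $v+P$,
\[
\D(\mu*\phi_v\|\phi_u)=\D(\mu*\phi_v\|\phi_{v+P})+\D(\phi_{v+P}\|\phi_u).
\]
By \eqref{eq:herm}, the first term is $O(P^4)=o(1/n)$. At $(V,U)$, the
second term vanishes unless $z=V+P-v_+>0$, and then it equals
$z^2/(4v_+^2)+O(P^3)$. Integrating over $0<z<P$ and multiplying by $n$ gives
$J(\kappa)+o(1)$.

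For the second claim, fix $\gamma\in(0,1)$ and apply \eqref{eq:dv} with
\[
h=\frac{\gamma nW^2}{4v_+^2},\qquad W=\min\{(\hat u-v_+)_+,\ P\}.
\]
Under $\Hnull$, the chi-square Chernoff bound gives
$\Pr(W>z)\le\exp(-(1-o(1))nz^2/(4v_+^2))$, uniformly for $0\le z\le P$. So
$e^h$ is uniformly integrable. Since $V<v_+$ almost surely, $h\to0$ in
probability, and hence $\E_{p_0}e^h\to1$.

Under $\Halt$, given $x$ and $V=v$, the variable $\hat u$ has mean $v+P_x$
and variance $(2v^2+4vP_x)/n$. Since $nP^2\to\infty$, we have
$\hat u\ge v+P(1-o_{\rm p}(1))$, uniformly over $P_x\ge P$. Thus
$W\ge(1-z-o_{\rm p}(1))P$ when $v=v_+-zP$ with $0<z<1$. By Fatou's lemma,
\[
\liminf\E_{p_1}h\ge\frac{\gamma\kappa^3f(v_+)}{4v_+^2}\int_0^1(1-z)^2dz
=\gamma J(\kappa).
\]
Letting $\gamma\uparrow1$ completes the proof.
\end{IEEEproof}

\section{Comparison of the Three Constraints}\label{sec:comp}

Table~\ref{tab} collects the orders of the throughput. With known noise
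power, $\D(p_1\|p_0)$ is the constraint under which \cite{yan} found
Gaussian signalling to be optimal. Here it is the only one of the three
under which binary signalling loses nothing to first order. Under the other
two, every fixed number of levels loses a power of $n$.

\begin{table}[h]
\caption{Order of the covert throughput in the model of Section~\ref{sec:model}}
\label{tab}
\centering
\begin{tabular}{c||c|c|c}\hline
\textbf{Constraint} & \textbf{Two levels} & \textbf{Fixed $m\ge2$} &
\textbf{Unrestricted}\\ \hline\hline
$\xi^*\ge1-\epsilon$ & $n^{3/4}$ & $n^{1-1/(2m)}$ & $n$\\
$\D(p_0\|p_1)\le\delta$ & $n^{3/4}$ & $n^{1-1/(2m)}$ & every $o(n)$\\
$\D(p_1\|p_0)\le\delta$ & $n^{2/3}$ & $n^{2/3}$ & $n^{2/3}$\\ \hline
\end{tabular}
\end{table}

As an example of Corollary~\ref{cor:threshold}, let $V$ be log-uniform on
$[1/2,2]$, an uncertainty of about $\pm3$~dB, and let $\epsilon=0.1$. Then
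$v_\epsilon\approx0.574$, and the unrestricted covert power is about
$0.074$. As $n\to\infty$, this power requires approximately $0.183\ln n$
levels. With half as many levels, Theorem~\ref{thm:tv}(b) shows that the
covert power falls by a factor of about $15$.

\section{Conclusion}\label{sec:conc}

In this work, we determined the first-order covert throughput of $m$-level
signalling over real AWGN channels with bounded noise uncertainty. Under the
detection error constraint, the throughput grows as $n^{1-1/(2m)}$ for fixed
$m$, becomes linear when $m$ is of order $\ln n$, and reaches the
unrestricted capacity at an explicit multiple of $\ln n$. In the same model,
neither KL constraint permits a positive rate, and the two differ from each
other by a power of $n$. Our results assume an unlimited key and a
continuous, positive, nonincreasing variance density on a compact interval.
They do not cover short keys, unbounded uncertainty such as the log-normal
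model, or general constellations in the complex plane.

\end{document}
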